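\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\x}{{\bf x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calU}{{\mathcal U}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calF}{{\mathcal F}}
\newcommand{\og}{\overline{\gamma}}
\newcommand{\oD}{\overline{D}}
\newcommand{\out}{{\rm out}}
\newcommand{\inn}{{\rm in}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal size and perforation of synapses in a 2D interfacial diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strength of an inhibitory synapse depends on the receptors that diffuse into it across a surrounding cytoskeletal fence. We ask how many receptors a given length of fence can sustain in Bressloff's 2D interfacial diffusion model, when the synapses share the same kinetic parameters but their number, shapes and positions are free. We prove an upper bound that is proportional to the total fence length, with an explicit constant that is optimal in an unbounded membrane. It holds for every finite collection of smooth synapses, which may be large, close together, perforated or nested. The optimal geometry depends on the ratio $\Gamma\og/\gamma$, where $\Gamma$ is the partition coefficient of the fence and $\og,\gamma$ are the synaptic and extrasynaptic rates of endocytosis. If the ratio exceeds one, the bound is approached by widely separated discs of a unique radius. If it is less than one, the bound is approached by a large synapse with many circular perforations of a unique radius. Neither radius depends on the permeability. In both regimes we also prove a converse: a nearly optimal configuration has nearly all of its fence on curves close to these circles.
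\end{abstract}

\section{Introduction}

Neurotransmitter receptors are continually exchanged between a synapse and the surrounding membrane by lateral diffusion, and between the membrane and the cell interior by exocytosis and endocytosis \cite{Meier01,Choquet13}. The number of receptors in a postsynaptic density (PSD) is therefore set by a balance of fluxes, which depends on geometry. Electron microscopy shows that this geometry is variable. Most PSDs are disc-like, or macular, but larger ones are often perforated or deeply indented \cite{Santuy18}.

Bressloff \cite{Bressloff22} has introduced a model of inhibitory synapses in which the geometry appears explicitly. A synapse is a planar region with its own diffusivity and rate of endocytosis. Its boundary is a semi-permeable interface with a directional bias, representing the fences and pickets of the membrane skeleton \cite{Kusumi05}. Receptors are inserted only outside synapses, so every synaptic receptor has crossed a fence. The steady state was calculated in Ref.~\cite{Bressloff22} for one disc, and asymptotically for several small, well separated discs. Since the fence both supplies the synapse and has to be built by the cell, a natural question arises. How should a given length of fence be arranged in order to hold as many receptors as possible? It could enclose one large synapse or many small ones, or it could line perforations.

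Several related extremal problems with fixed perimeter have been solved using trial functions that depend on the distance to the boundary, a method developed by Makai, P\'olya, and Payne and Weinberger \cite{Makai59,Polya60,Payne61}. The disc maximizes the first Robin eigenvalue with negative boundary parameter \cite{Antunes17}, and this has recently been extended to all dimensions \cite{Robin26}. Closest to our problem are two exterior results. Della Pietra, Nitsch and Trombetti \cite{DNT20} showed that the disc loses the most heat among connected planar conductors with given perimeter and a uniform layer of insulation. Krej\v{c}i\v{r}\'{\i}k and Lotoreichik \cite{KL17} bounded the lowest Robin eigenvalue outside several simply connected obstacles in terms of their average perimeter. In all of these problems the field lives on one side of the boundary, and the extremal set is a single disc or ball whose size is fixed by the constraint. For two media with identical coefficients and no interfacial resistance, the receptor number is a nonlocal perimeter, and its sharp comparison with the ordinary perimeter is standard \cite{Davila02}. We know of no corresponding result for two different media.

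In this paper we determine the largest possible number of receptors per unit length of fence, for all values of the model parameters and all smooth configurations of synapses that share these parameters. The problem turns out to select its own length scale and its own topology. The main difficulty is that synapses cannot be treated one at a time. For example, a thin, highly conducting synapse internalizes almost nothing but can channel receptors to a neighbor. We deal with such interactions by letting distance functions grow from the boundary curves and absorb other curves that they meet. This is in the spirit of the vortex ball constructions of Jerrard and Sandier \cite{Jerrard99,Sandier98}, although here it produces an upper bound, and the fronts move through two media.

The paper is organized as follows. In section 2 we express the receptor number as the minimum of an energy. In section 3 we compare circular synapses with circular perforations and find the optimal radius. In section 4 we prove that no other configuration does better (Theorem \ref{thm1}). In section 5 we show that, away from the transition between the two geometries, nearly optimal configurations consist mostly of nearly optimal circles (Theorem \ref{thm2}). Two lemmas on Bessel's equation are proved in the appendix.

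\section{Interfacial diffusion model}

Let the membrane $\Omega$ be either $\R^2$ or a smooth bounded planar domain with a reflecting boundary. A \emph{configuration} is a nonempty bounded open set $\calU$ with smooth boundary and $\overline{\calU}\subset\Omega$. Its components are the synapses, and $\calU^c=\Omega\setminus\overline{\calU}$ is the extrasynaptic membrane. The fence $\partial\calU$ is a finite union of disjoint Jordan curves, of total length $P$. Each curve has one of two \emph{types}. It is an \emph{outline} if $\calU$ lies immediately inside it, and a \emph{perforation} if $\calU$ lies immediately outside it. The membrane within a perforation is treated as ordinary extrasynaptic membrane, and may contain further synapses.

\subsection{Steady-state equations}

The extrasynaptic and synaptic receptor concentrations $u_\pm$ satisfy \cite{Bressloff22}
\begin{subequations}
\label{model}
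\begin{align}
&D\nabla^2u_+-\gamma u_++\sigma=0,\quad \x\in\calU^c,\\
&\oD\nabla^2u_--\og u_-=0,\quad \x\in\calU,\\
&D\partial_nu_+=\oD\partial_nu_-=\kappa[(1-\alpha)u_+-\alpha u_-],\quad \x\in\partial\calU.
\end{align}
\end{subequations}
Here $\partial_n$ is the normal derivative pointing out of $\calU$. We impose zero flux on $\partial\Omega$, or $u_+\to\sigma/\gamma$ at infinity. The diffusivities $D,\oD$, the rates of endocytosis $\gamma,\og$ and the rate of exocytosis $\sigma$ are arbitrary positive constants. The bias is $\alpha\in(0,1)$ and the permeability is $\kappa\in(0,\infty]$. When $\kappa=\infty$ the last equality in (\ref{model}c) is replaced by $(1-\alpha)u_+=\alpha u_-$, which describes the boundary of a phase separated condensate \cite{Bo21,Bressloff22}. The total number of synaptic receptors is
\begin{equation}
r^*=\int_\calU u_-(\x)\,d\x .
\end{equation}

\subsection{Variational formulation}

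Introduce the partition coefficient $\Gamma=(1-\alpha)/\alpha$ and set
\begin{equation}
a_+=D,\quad p_+=\gamma,\quad a_-=\Gamma\oD,\quad p_-=\Gamma\og,\quad k=\kappa(1-\alpha).
\end{equation}
Define $\phi=\phi_+=1-\gamma u_+/\sigma$ in $\calU^c$ and $\phi=\phi_-=1-\gamma u_-/(\Gamma\sigma)$ in $\calU$. Then $a_+\nabla^2\phi_+=p_+\phi_+$ and $a_-\nabla^2\phi_-=-p_-(1-\phi_-)$, while on the fence
\[
-a_+\partial_n\phi_+=-a_-\partial_n\phi_-=k(\phi_--\phi_+)\equiv j.
\]
These are the Euler--Lagrange equations of the strictly convex energy
\begin{align}
\calE[\phi]&=\int_{\calU^c}\left(a_+|\nabla\phi|^2+p_+\phi^2\right)d\x+\int_\calU\left(a_-|\nabla\phi|^2+p_-(1-\phi)^2\right)d\x\nonumber\\
&\quad+k\int_{\partial\calU}(\phi_--\phi_+)^2d\ell
\label{energy}
\end{align}
on $H^1(\calU^c)\times H^1(\calU)$. For $k=\infty$ the last term is replaced by the constraint $\phi_+=\phi_-$ on $\partial\calU$. By Green's identity, the three terms evaluated at the minimizer are the boundary integrals of $j\phi_+$, $j(1-\phi_-)$ and $j(\phi_--\phi_+)$. Their sum is $\int_{\partial\calU}j\,d\ell=p_-\int_\calU(1-\phi)\,d\x$. Hence
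\begin{equation}
\label{var}
r^*=\frac{\sigma}{\gamma\og}\min\calE .
\end{equation}

It is enough to construct continuous trial functions on $\R^2$. Suppose that $\phi$ is such a function, and that its two bulk energies sum to at most $Q$. Use $\theta\phi$ in $\calU^c$ and $1-\theta(1-\phi)$ in $\calU$, with $\theta$ constant. The resulting energy is at most $\theta^2Q+(1-\theta)^2kP$, for any $\Omega$. Optimizing over $\theta$ gives
\begin{equation}
\label{series}
r^*\le\frac{\sigma}{\gamma\og}\,\frac{P}{P/Q+1/k}.
\end{equation}

We refer to $q=\phi$ in $\calU^c$ and $q=1-\phi$ in $\calU$ as the \emph{amplitude}. The bulk energy density is then $a_\pm|\nabla q|^2+p_\pm q^2$ in the two media, and $\phi$ is continuous across a curve when the amplitudes on its two sides sum to one. Finally, let
\begin{equation}
\beta_\pm=\sqrt{p_\pm/a_\pm},\qquad h_\pm=\sqrt{a_\pm p_\pm}.
\end{equation}
When a curve is given, the subscripts ``out'' and ``in'' denote the media immediately outside and inside it. Thus $(\out,\inn)=(+,-)$ for an outline and $(\out,\inn)=(-,+)$ for a perforation.

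\section{Circular synapses and circular perforations}

Suppose that a single circle of radius $\rho$ separates the two media in $\R^2$. The minimizing amplitude is a multiple of $K_0(\beta_\out|\x|)$ outside and of $I_0(\beta_\inn|\x|)$ inside, where $I_\nu,K_\nu$ are modified Bessel functions. Matching the fluxes gives
\begin{equation}
\label{f}
\min\calE=\frac{2\pi\rho}{f(\rho)+1/k},\qquad
f(\rho)=\frac{K_0(\beta_\out\rho)}{h_\out K_1(\beta_\out\rho)}+\frac{I_0(\beta_\inn\rho)}{h_\inn I_1(\beta_\inn\rho)}.
\end{equation}
For an outline this is the circular example of Ref.~\cite{Bressloff22}. The function $f$ is the diffusive resistance experienced by a unit length of fence. We need the following facts, which are proved in the appendix. The convexity of $xI_0/I_1$ is due to Simpson and Spector \cite{Simpson84}.

\begin{lemma}
\label{bessel}
On $x>0$, the function $xK_1(x)/K_0(x)$ is strictly concave with derivative greater than one. The functions $xK_0(x)/K_1(x)$ and $xI_0(x)/I_1(x)$ are strictly convex, and $I_0(x)/I_1(x)$ decreases strictly to one.
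\end{lemma}

The large-argument expansions of the Bessel functions show that
\begin{equation}
\label{fexp}
f(\rho)=f_\infty+\frac1{2\rho}\left(\frac1{p_\inn}-\frac1{p_\out}\right)+\frac{3}{8\rho^2}\left(\frac1{p_+\beta_+}+\frac1{p_-\beta_-}\right)+O(\rho^{-3}),
\end{equation}
where $f_\infty=1/h_++1/h_-$ is the resistance of a straight fence. Call a type \emph{favored} if $p_\inn>p_\out$. Outlines are favored when $\Gamma\og>\gamma$, perforations are favored when $\Gamma\og<\gamma$, and neither is favored when $\Gamma\og=\gamma$.

By Lemma \ref{bessel}, the function $\rho(f(\rho)-f_\infty)$ is strictly convex, so it lies strictly above its limit at infinity. Hence $f(\rho)>f_\infty$ for all $\rho$ if the type is not favored. For the favored type, $f(\rho)<f_\infty$ at large $\rho$ and $f(\rho)\to\infty$ as $\rho\to0$. Moreover, strict convexity of $\rho f(\rho)$ means that $f$ is a strictly convex function of the curvature $1/\rho$. It therefore has a unique minimizer $\rho_*$. We define
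\begin{equation}
\label{fstar}
f_*=\begin{cases}f(\rho_*)\ \text{for the favored type},&\Gamma\og\ne\gamma,\\ f_\infty,&\Gamma\og=\gamma.\end{cases}
\end{equation}
Three features of this calculation are worth noting.
\medskip

\noindent(a) Bending the fence improves diffusive access from the outer side and impairs it on the inner side. According to (\ref{fexp}), the net effect for a gentle bend depends on $\gamma$ and $\Gamma\og$, but not on the diffusivities.
\medskip

\noindent(b) The radius $\rho_*$ is independent of $\kappa$ and $\sigma$. It diverges as $\Gamma\og\to\gamma$ with $a_\pm$ and $\gamma$ fixed, so the optimal curvature passes through zero when the favored type changes.
\medskip

\noindent(c) Take $D=0.1\,\mu{\rm m}^2{\rm s}^{-1}$ and $\gamma=10^{-3}{\rm s}^{-1}$, which are among the values quoted in Ref.~\cite{Bressloff22}. For the illustrative choices $\oD=D/10$, $\og=\gamma$ and $\Gamma=100$, one finds $\rho_*\approx1.2\,\mu$m and $f_\infty/f_*\approx2.3$.

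\section{Multiple synapses of arbitrary shape}

We now show that $f_*$ is the least possible resistance over all configurations.

\begin{theorem}
\label{thm1}
Every configuration with total fence length $P$ satisfies
\begin{equation}
\label{main}
r^*\le\frac{\sigma}{\gamma\og}\,\frac{P}{f_*+1/k}.
\end{equation}
If $\Omega=\R^2$, the constant is optimal. More precisely:
\begin{enumerate}
\item[(i)] If $\Gamma\og>\gamma$ and $P=2\pi N\rho_*$ with $N$ a positive integer, the right-hand side is the supremum of $r^*$. It is approached by $N$ widely separated discs of radius $\rho_*$.
\item[(ii)] If $\Gamma\og=\gamma$, the ratio of the two sides tends to one for a single disc as $P\to\infty$.
\item[(iii)] If $\Gamma\og<\gamma$, the ratio tends to one as $P\to\infty$ for suitable discs with widely separated circular perforations of radius $\rho_*$. For configurations without perforations, (\ref{main}) holds with $f_*$ replaced by the strictly larger constant $f_\infty$.
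\end{enumerate}
\end{theorem}

We will construct a trial function that is constant on each curve of $\partial\calU$. First we collect radial profiles for the two sides of a curve (section 4.1), and assign to each curve a preferred boundary value (section 4.2). We then reconcile the values on neighboring curves (section 4.3) and show that the reconciliation costs no more than the bound allows (section 4.4). In sections 4.1 and 4.2 the type is fixed unless stated otherwise.

\subsection{Outer and inner profiles}

For a circle of length $\Lambda=2\pi R$, define the outer profile and the outer conductance by
\begin{equation}
F(s)=\frac{K_0(\beta_\out(R+s))}{K_0(\beta_\out R)},\qquad
E(\Lambda)=\Lambda h_\out\frac{K_1(\beta_\out R)}{K_0(\beta_\out R)} .
\end{equation}
Lemma \ref{bessel} shows that $E$ is strictly concave. Since $E(0^+)=0$,
\begin{equation}
\label{Eineq}
h_\out<E'(\Lambda)<E(\Lambda)/\Lambda .
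\end{equation}
The energy density $\varepsilon_F=a_\out F'^2+p_\out F^2$ satisfies
\begin{equation}
\label{Fid}
\int_0^\infty\varepsilon_F(s)(\Lambda+2\pi s)\,ds=E(\Lambda),\qquad
\int_s^\infty\varepsilon_F=F(s)^2E'(\Lambda+2\pi s).
\end{equation}
The first identity is Green's formula. In the second, both sides equal $(R+s)(a_\out F'^2-p_\out F^2)$. Indeed, this expression has derivative $-\varepsilon_F$, and $(xK_1/K_0)'=x(K_1^2/K_0^2-1)$.

For the inner side we use an annulus with a reflecting inner wall, following Payne and Weinberger \cite{Payne61}. Given $A>0$ and $\Lambda=2\pi R\ge\ell_A\equiv2\sqrt{\pi A}$, take the annulus $r_0<|\x|<R$ of area $A$. It is a disc when $\Lambda=\ell_A$. Its width $w=R-r_0$ satisfies
\begin{equation}
\label{width}
2\pi w\le\ell_A,\qquad\int_0^w(\Lambda-2\pi s)\,ds=A.
\end{equation}
Let $\psi$ solve $\psi''+\psi'/r=\beta_\inn^2\psi$ with $\psi(r_0)=1$ and $\psi'(r_0)=0$. The inner profile is $G(s)=\psi(R-s)/\psi(R)$ for $s\le w$, extended by a constant for $s>w$. It is nonincreasing. Put $\varepsilon_G=a_\inn G'^2+p_\inn G^2$ and $\eta=p_\inn/\psi(R)^2$, so that $\varepsilon_G\ge\eta$, with equality for $s\ge w$. Define
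\begin{equation}
H(A,\Lambda)=\int_0^w\varepsilon_G(s)(\Lambda-2\pi s)\,ds,\qquad M(s)=\int_s^\infty(\varepsilon_G-\eta).
\end{equation}
The profile $G$ minimizes the first integral subject to $G(0)=1$. In particular, $H\le p_\inn A$.

Now use $G$ as a trial function for another annulus, of area $A'$ and outer length $\Lambda'\ge2\pi w$. By (\ref{width}),
\begin{align*}
H(A',\Lambda')&\le\eta A'+\int_0^w(\varepsilon_G-\eta)(\Lambda'-2\pi s)\,ds\\
&=H(A,\Lambda)+\eta(A'-A)+M(0)(\Lambda'-\Lambda).
\end{align*}
The condition $\Lambda'\ge2\pi w$ is automatic if $A'=A$ or $\Lambda'=\Lambda$. The quantities $H$, $\eta$ and $M(0)$ are continuous in $(A,\Lambda)$, including at $r_0=0$, as one sees by writing $\psi$ in terms of $I_0$ and $K_0$. It follows that $H$ is concave in each variable separately, and that
\begin{equation}
\label{Hder}
H_A=\eta>0,\qquad H_\Lambda=M(0).
\end{equation}
The quantity $M(s)$ will be the cost of adding a unit length to a front at depth $s$. It is controlled by the next lemma, which is proved in the appendix.

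\begin{lemma}
\label{marginal}
Let $\mu=\min\{M(0),h_\inn\}$. Then $M(s)\le\mu G(s)^2+M(0)-\mu$ for all $s\ge0$.
\end{lemma}

Introduce the resistances $y(\Lambda)=\Lambda/E(\Lambda)$ and $z(A,\Lambda)=\Lambda/H(A,\Lambda)$, and let $z_0(\Lambda)=z(\Lambda^2/4\pi,\Lambda)$ be the value for a disc. By Lemma \ref{bessel}, $y$ is increasing and $z_0$ is decreasing. Together with (\ref{Eineq}) and (\ref{Hder}), we have
\begin{equation}
\label{yz}
y<\frac1{h_\out},\qquad z(A,\Lambda)\ge z_0(\Lambda)>\frac1{h_\inn},\qquad y(\Lambda)+z_0(\Lambda)=f(\Lambda/2\pi).
\end{equation}

We also claim that
\begin{equation}
\label{sub}
-z_A(A,\Lambda)\ \text{ is strictly increasing in }\Lambda .
\end{equation}
Regard $\psi$ as a function of the area variable $v=\pi(r^2-r_0^2)\in[0,A]$. Green's formula gives $H=p_\inn\int_0^A\psi\,dv/\psi|_{v=A}$, and so
\[
-z_A=\frac{\Lambda\eta}{H^2}=\frac{\Lambda}{p_\inn}\left(\int_0^A\psi\,dv\right)^{-2}.
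\]
In this variable the radial equation becomes
\[
\psi(v)=1+\frac{\beta_\inn^2}{4\pi}\int_0^v\frac{1}{\pi r_0^2+v'}\int_0^{v'}\psi(v'')\,dv''\,dv'.
\]
Increasing $\Lambda$ at fixed $A$ increases $r_0$. This decreases the positive kernel, and hence decreases $\psi$ by Picard iteration, which proves (\ref{sub}).

\subsection{The preferred level of a curve}

For each $A>0$, fix a minimizer $\Lambda(A)$ of $y(\Lambda)+z(A,\Lambda)$ over $\Lambda\ge\ell_A$. One exists because $z\ge\Lambda/(p_\inn A)$. With $y$ and $z$ evaluated there, set
\begin{equation}
e(A)=\frac1{y+z},\qquad t(A)=\frac{y}{y+z}\in(0,1).
\end{equation}
We call $t(A)$ the \emph{preferred level}. It is the outer amplitude that we would like to place on any curve of the given type that encloses area $A$.

\begin{lemma}
\label{level}
(i) We have $e(A)\le1/f(\Lambda(A)/2\pi)\le1/f_*$. If the type is not favored, then $e(A)<1/f_\infty$.

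\noindent(ii) Any two preferred levels of opposite types have sum less than one.

\noindent(iii) For each type, $\Lambda(A)$ and $t(A)$ are nondecreasing in $A$.
\end{lemma}

\begin{proof}
Part (i) follows from (\ref{yz}) and section 3. Equation (\ref{yz}) also gives $t<1/(h_\out f_\infty)$, and adding these bounds for the two types proves (ii).

For (iii), let $A_1<A_2$ and write $\Lambda_i,e_i,t_i$ for the corresponding values. If $\Lambda_1>\Lambda_2$, then both lengths are admissible for both areas. Adding the two minimality inequalities yields
\[
z(A_1,\Lambda_1)-z(A_2,\Lambda_1)\le z(A_1,\Lambda_2)-z(A_2,\Lambda_2),
\]
which contradicts (\ref{sub}). Thus $\Lambda_1\le\Lambda_2$. Put $\ell=\ell_{A_2}$. If $\Lambda_1\ge\ell$, then $1/e_2\le y(\Lambda_1)+z(A_2,\Lambda_1)\le1/e_1$, so $t_1=e_1y(\Lambda_1)\le e_2y(\Lambda_2)=t_2$. If $\Lambda_1<\ell$, then $y(\Lambda_1)\le y(\ell)$ and $z(A_1,\Lambda_1)\ge z_0(\ell)$, so
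\[
t_1\le\frac{y(\ell)}{y(\ell)+z_0(\ell)}\le e_2\,y(\Lambda_2)=t_2.\qedhere
\]
\end{proof}

Now consider a curve of length $\ell$ that encloses area $A$, counting everything inside it. The isoperimetric inequality gives $\ell\ge\ell_A$. Abbreviate $\Lambda=\Lambda(A)$, $e=e(A)$ and $t=t(A)$. At $(A,\Lambda)$ we have
\begin{subequations}
\label{first}
\begin{align}
t^2E+(1-t)^2H&=e\Lambda,\\
t^2E'+(1-t)^2H_\Lambda&=e-e^2\Lambda(y'+z_\Lambda)\le e.
\end{align}
\end{subequations}
The last inequality is the first-order condition for a minimum, and is an equality unless $\Lambda=\ell_A\le\ell$. In either case,
\begin{equation}
\label{tangent}
t^2[E+(\ell-\Lambda)E']+(1-t)^2[H+(\ell-\Lambda)H_\Lambda]\le e\ell .
\end{equation}

Let $L=\max\{\Lambda,\ell\}$. We equip the curve with the outer profile $F$ for length $L$ and the inner profile $G$ for the pair $(A,L)$. Define $X$ and $Y$ by
\begin{equation}
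\label{XY}
X\ell=E(L)+(\ell-L)E'(L),\qquad Y\ell=H(A,L)+(\ell-L)H_\Lambda(A,L).
\end{equation}
By concavity, $X\ell\ge E(\ell)$ and $Y\ell\ge H(A,\ell)>0$. Concavity also shows that $X\ell$ and $Y\ell$ are at most the corresponding brackets in (\ref{tangent}). Furthermore,
\begin{equation}
\label{Y}
0<Y<h_\inn .
\end{equation}
For $\ell\ge\Lambda$ this follows from $Y=1/z(A,\ell)$ and (\ref{yz}). For $\ell<\Lambda$ we have $t^2X\ge t^2E(\Lambda)/\Lambda=te$. Then (\ref{tangent}) gives $(1-t)^2Y\le(1-t)e$, that is, $Y\le1/z(A,\Lambda)<h_\inn$.

We associate four numbers with the curve. Using (\ref{Eineq}), (\ref{first}b), (\ref{tangent}) and the concavity of $H$, they satisfy
\begin{subequations}
\label{omega}
\begin{align}
\omega_0&\equiv t^2X+(1-t)^2Y\le e-t^2\,\frac{E(\Lambda)+(\ell-\Lambda)E'(\Lambda)-X\ell}{\ell},\\
\omega_1&\equiv tE'(\Lambda)=e-t\,\frac{E(\Lambda)-\Lambda E'(\Lambda)}{\Lambda},\\
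\omega_2&\equiv t^2E'(\Lambda)+(1-t)^2Y\le e-t^2\,\frac{E(\Lambda)-\Lambda E'(\Lambda)}{\ell},\\
\omega_3&\equiv t^2h_\out+(1-t)^2H_\Lambda(A,L)\le e-t^2\left(E'(\Lambda)-h_\out\right).
\end{align}
\end{subequations}
In particular, all four are at most $e$.

\subsection{Construction of the trial function}

Call each component $\calF$ of $\R^2\setminus\partial\calU$ a \emph{face}. A bounded face has one outer boundary curve $c_0$, its \emph{parent}. The remaining boundary curves $c_1,\dots,c_n$ are its \emph{children}, and have the opposite type to $c_0$. The unbounded face has only children. Every curve is a child of one face and the parent of another. Quantities belonging to $c_j$ carry the subscript $j$.

Working inward from the unbounded face, we assign to each curve a level $\tau\in[t,1)$. The amplitude will be $\tau$ on its outer side and $1-\tau$ on its inner side. Consider a face whose parent, if there is one, already has a level $\tau_0$, and suppose that
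\begin{equation}
\label{compat}
t_j\le1-\tau_0,\qquad j=1,\dots,n.
\end{equation}
We verify this condition below. Let $B_j$ be the closed region inside $c_j$ for $j\ge1$, and let $B_0$ be the closed region outside $c_0$. These sets are disjoint and do not meet $\calF$.

Each boundary curve $c_i$ of $\calF$ will receive a profile $q_i$, a delay $s_i\ge0$ and a cluster. The parent is processed first. It starts its own cluster, with $q_0=(1-\tau_0)G_0$ and $s_0=0$. The children are then processed one at a time, as in Dijkstra's shortest path algorithm. For each unprocessed child $c_j$, list its preferred level $t_j$ and the \emph{offers}
\[
q_i\big(s_i+\dist(B_i,B_j)\big)
\]
from all processed curves $c_i$ of this face. Select the largest number on all of these lists, choosing a preferred level in the event of a tie with an offer.
\medskip

\noindent(i) If the selected number is $t_j$, then $c_j$ becomes the \emph{root} of a new cluster, with $\tau_j=t_j$, $q_j=t_jF_j$ and $s_j=0$.
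\medskip

\noindent(ii) If it is an offer from $c_i$ to $c_j$, then $c_j$ is \emph{absorbed} into the cluster of $c_i$, with $q_j=q_i$, $s_j=s_i+\dist(B_i,B_j)$ and $\tau_j=q_j(s_j)>t_j$.
\medskip

\noindent Since the profiles are nonincreasing, so is the sequence of selected levels. In a bounded face they are all at most $1-\tau_0$, by (\ref{compat}). Define the amplitude on $\overline{\calF}$ by
\begin{equation}
\label{q}
q(\x)=\max_i\,q_i\big(s_i+\dist(\x,B_i)\big).
\end{equation}
On a child $c_j$, the term $i=j$ equals $\tau_j$. A term from an earlier curve is at most its offer to $c_j$, and a term from a later curve is at most that curve's level. Both are at most $\tau_j$. Hence $q=\tau_j$ on $c_j$, and similarly $q=1-\tau_0$ on $c_0$.

It remains to verify (\ref{compat}) for the next face, whose parent is $c_j$. Let $c'$ be a child of that face, with preferred level $t'$. If $c_j$ belongs to the cluster of a root $c_r$, then $\tau_j\le t_r<1-t'$ by Lemma \ref{level}(ii). If $c_j$ belongs to the cluster of $c_0$, then
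\[
\tau_j\le1-\tau_0\le1-t_0\le1-t'
\]
by Lemma \ref{level}(iii), because $c'$ lies inside $c_0$ and has the same type. The construction can therefore be completed. It yields a Lipschitz function $\phi$ on $\R^2$ that decays exponentially together with its gradient.

\subsection{Energy estimate}

For a closed set $\Sigma\subset\R^2$, let $\Sigma^s=\{\x:\dist(\x,\Sigma)\le s\}$ and $V(s)=|\Sigma^s\setminus\Sigma|$. We use the following theorem of Sz.-Nagy \cite{Nagy59}. If $\Sigma$ is compact and connected, then $V(s)-\pi s^2$ is continuous and concave for $s\ge0$. If $\Sigma$ is closed and connected with bounded complement, then $V(s)+\pi s^2$ is continuous and concave until $\Sigma^s$ fills the plane. Writing $\mathcal L(\Sigma)=V'(0^+)$, it follows that
\begin{equation}
\label{nagy}
\mathcal L(\Sigma^s)\le\mathcal L(\Sigma)\pm2\pi s\qquad\text{as long as }\Sigma^s\ne\R^2,
\end{equation}
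with the upper sign in the compact case.

Let $S$ be a cluster with first curve $c_r$, which is a root or the parent, and let $S'$ be the set of its absorbed curves. Put $d_S(\x)=\min_{i\in S}(s_i+\dist(\x,B_i))$. We claim that for every measurable $g\ge0$,
\begin{equation}
\label{coarea}
\int_\calF g(d_S)\,d\x\le\int_0^\infty g(s)\Big[\ell_r\pm2\pi s+\sum_{j\in S',\,s_j\le s}\ell_j\Big]_+ds,
\end{equation}
with the upper sign for a root and the lower sign for the parent.

To see this, consider $\Sigma(s)=\{d_S\le s\}$. It is connected, since $B_j$ touches the neighborhood of the curve that absorbed it at the moment $s=s_j$ when it is added. Between consecutive delays, $\Sigma(s)$ evolves by taking parallel sets. Its area thus grows at the rate $\mathcal L(\Sigma(s))$, which obeys (\ref{nagy}) and vanishes once the plane is filled. Initially $\mathcal L(B_r)=\ell_r$. Adding $B_j$ contributes no area in $\calF$, and it increases $\mathcal L$ by at most $\ell_j$, because
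\[
(\Sigma\cup B_j)^s\setminus(\Sigma\cup B_j)\subset(\Sigma^s\setminus\Sigma)\cup(B_j^s\setminus B_j).
\]
This proves (\ref{coarea}).

The amplitude (\ref{q}) is the maximum over clusters of $q_r(d_S)$, and $|\nabla d_S|\le1$. Its energy is at most the sum of the energies of these functions. For the cluster of a root, equations (\ref{coarea}), (\ref{Fid}) and (\ref{XY}) give the bound
\begin{equation}
\label{rootcost}
t_r^2X_r\ell_r+\sum_{j\in S'}\tau_j^2E'(L_r+2\pi s_j)\,\ell_j .
\end{equation}
For the cluster of the parent, write $\varepsilon_G=\eta+(\varepsilon_G-\eta)$. The first part contributes at most $\eta A_0$. The second is supported in $s\le w_0$, where $\ell_0-2\pi s\ge0$ by (\ref{width}). Using (\ref{coarea}), (\ref{Hder}) and (\ref{XY}), we obtain the bound
\begin{equation}
\label{parentcost}
(1-\tau_0)^2Y_0\ell_0+\sum_{j\in S'}(1-\tau_0)^2M_0(s_j)\,\ell_j .
\end{equation}

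Summing over all faces, the total bulk energy is at most
\begin{equation}
\label{Q}
Q=\sum_{\text{curves }c_j}m_j\ell_j.
\end{equation}
Here the cost $m_j$ per unit length is the sum of $(1-\tau_j)^2Y_j$, from the face inside $c_j$, and the coefficient of $\ell_j$ in (\ref{rootcost}) or (\ref{parentcost}), from the face outside $c_j$. The key point is that absorption never makes this cost too large.

\begin{lemma}
\label{cost}
If $c_j$ is a root, then $m_j=\omega_0(c_j)$. If $c_j$ is absorbed, then $m_j$ is at most the largest value of $\omega_1,\omega_2,\omega_3$ over the curves of the configuration.
\end{lemma}

\begin{proof}
The first statement follows from $\tau_j=t_j$.

Suppose that $c_j$ is absorbed into the cluster of a root $c_r$. These curves have the same type, and $t_j<\tau_j\le t_r$. Lemma \ref{level}(iii) implies $A_j<A_r$, and hence $\Lambda_j\le\Lambda_r\le L_r$. Therefore $b=E'(L_r+2\pi s_j)$ satisfies $b\le E'(\Lambda_r)\le E'(\Lambda_j)$. We have $m_j=g(\tau_j)$, where $g(\tau)=b\tau^2+Y_j(1-\tau)^2$. If $(1-\tau_j)Y_j\le\tau_jb$, then
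\[
m_j\le\tau_jb\le t_rE'(\Lambda_r)=\omega_1(c_r).
\]
Otherwise $g'(\tau_j)<0$, so $g$ is decreasing on $[t_j,\tau_j]$ and $m_j\le g(t_j)\le\omega_2(c_j)$.

Now suppose that $c_j$ is absorbed into the cluster of the parent $c_0$. Let $h$ be the value of $h_\pm$ in the face between them, and let $h'$ be the other value. Apply Lemma \ref{marginal} with $\mu=\min\{M_0(0),h\}$. Since $\tau_j=(1-\tau_0)G_0(s_j)$ and $\tau_0\ge t_0$, we get $m_j\le g(\tau_j)$, where now
\[
g(\tau)=\mu\tau^2+Y_j(1-\tau)^2+(1-t_0)^2(M_0(0)-\mu).
\]
This function is convex and $\tau_j\in[t_j,1-t_0]$, so it suffices to check the endpoints. By (\ref{Y}) and (\ref{Hder}),
\[
g(1-t_0)\le(1-t_0)^2M_0(0)+t_0^2h'=\omega_3(c_0).
\]
For the other endpoint, note that $t_0^2h'+(1-t_0)^2h\ge1/f_\infty$. Thus
\[
(1-t_0)^2(M_0(0)-\mu)=\left[\omega_3(c_0)-t_0^2h'-(1-t_0)^2h\right]_+\le\left[\omega_3(c_0)-1/f_\infty\right]_+ .
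\]
As $\mu\le h<E'(\Lambda_j)$, it follows that
\[
g(t_j)\le\omega_2(c_j)+\left[\omega_3(c_0)-1/f_\infty\right]_+ .
\]
The curves $c_0$ and $c_j$ have opposite types, so at least one is not favored. By Lemma \ref{level}(i), at least one of $\omega_2(c_j)$ and $\omega_3(c_0)$ is then less than $1/f_\infty$. In either case $g(t_j)\le\max\{\omega_2(c_j),\omega_3(c_0)\}$.
\end{proof}

Lemma \ref{cost}, equations (\ref{omega}) and Lemma \ref{level}(i) give $Q\le P/f_*$. Substituting into (\ref{series}) proves (\ref{main}). If the configuration has no favored curves, the same argument gives $Q\le P/f_\infty$, which proves the last assertion of Theorem \ref{thm1}(iii).

\subsection{Sharpness}

Let $\Omega=\R^2$. Part (ii) of Theorem \ref{thm1} follows directly from (\ref{f}) and (\ref{fexp}). For the other two parts, suppose that $\partial\calU$ contains $N$ circles of radius $\rho_*$ and of the favored type. Suppose also that the concentric discs of radius $d>\rho_*$ are disjoint and meet no other part of the fence. Discarding the energy outside these discs and minimizing separately within each one gives a lower bound on $\min\calE$. Each separate minimizer is radial, and is found as in section 3 after replacing $K_0(\beta_\out r)$ by
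\[
K_0(\beta_\out r)+\frac{K_1(\beta_\out d)}{I_1(\beta_\out d)}\,I_0(\beta_\out r).
\]
Consequently,
\begin{equation}
\min\calE\ge\frac{2\pi N\rho_*}{f_*+1/k}\,(1-o(1))\qquad\text{as }d\to\infty,
\end{equation}
uniformly in $N$. This proves (i). In case (iii), all $N$ discs can be placed inside a single circular outline of length $O(d\sqrt N)$. Given a large $P$, take $d=P^{1/4}$, let $N$ be as large as possible, and use the remaining fence for the outline. Then $2\pi N\rho_*=P-O(P^{3/4})$, which completes the proof of Theorem \ref{thm1}.

\section{Nearly optimal configurations}

Theorem \ref{thm1} leaves open the possibility that very different arrangements, such as elongated synapses or mixtures of sizes, perform equally well. The strict inequalities in (\ref{omega}) rule this out. Suppose that $\Gamma\og\ne\gamma$, and put $\ell_*=2\pi\rho_*$ and $A_*=\pi\rho_*^2$. For $\delta>0$, call a curve \emph{$\delta$-optimal} if it has the favored type and
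\[
|\ell/\ell_*-1|\le\delta,\qquad|A/A_*-1|\le\delta .
\]
By Bonnesen's inequality \cite{Osserman79}, the inradius and circumradius of such a curve are both $\rho_*(1+O(\sqrt\delta))$. Let $b_\delta$ be the fraction of the fence length that lies on curves which are not $\delta$-optimal.

\begin{theorem}
\label{thm2}
Let $\Gamma\og\ne\gamma$. For each $\delta>0$ there is a constant $C_\delta>0$, depending only on $\delta$, $a_\pm$ and $p_\pm$, such that every configuration satisfies
\begin{equation}
r^*\le\frac{\sigma}{\gamma\og}\,\frac{P}{f_*+1/k+C_\delta b_\delta}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\lambda=1/f_*>1/f_\infty$. The numbers $\omega_i$ depend only on the type of a curve and on $(A,\ell)$. We examine sequences of such data along which one of the $\omega_i$ tends to $\lambda$.

Along any such sequence $e\to\lambda$. By Lemma \ref{level}(i), the type is eventually the favored one and $f(\Lambda/2\pi)\to f_*$, so $\Lambda\to\ell_*$. It follows that $z(A,\Lambda)\to z_0(\ell_*)$. Now $A\le\Lambda^2/4\pi$, and $A$ stays away from zero because $z\ge\Lambda/(p_\inn A)$. Since $z$ is continuous and strictly decreasing in $A$, we conclude that $A\to A_*$. Also $t\to t_*=\lambda y(\ell_*)\in(0,1)$.

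By (\ref{Eineq}), the terms subtracted in (\ref{omega}b) and (\ref{omega}d) then have positive limits. Hence neither $\omega_1$ nor $\omega_3$ can tend to $\lambda$. If $\omega_2\to\lambda$, then (\ref{omega}c) forces $\ell\to\infty$. But in that case $Y\le p_\inn A/\ell\to0$ and $\omega_2\to t_*^2E'(\ell_*)<\lambda$, a contradiction. Therefore $\omega_1,\omega_2,\omega_3$ are bounded above, over all curves, by a constant less than $\lambda$.

Finally, suppose that $\omega_0\to\lambda$. The isoperimetric inequality gives $\liminf\ell\ge\ell_*$. For $\ell>\Lambda$, the term subtracted in (\ref{omega}a) is
\[
t^2\,\frac{E(\Lambda)+(\ell-\Lambda)E'(\Lambda)-E(\ell)}{\ell},
\]
which is positive and increasing in $\ell$ by the strict concavity of $E$. It can tend to zero only if $\limsup\ell\le\ell_*$. The curves are therefore eventually $\delta$-optimal.

Combining these conclusions with Lemma \ref{cost}, there is an $\epsilon_\delta>0$ such that $m_j\le\lambda-\epsilon_\delta$ for every curve that is not $\delta$-optimal, whether it is a root or absorbed. Thus $Q\le(\lambda-\epsilon_\delta b_\delta)P$, and so $P/Q\ge f_*+f_*^2\epsilon_\delta b_\delta$. The result follows from (\ref{series}).
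\end{proof}

In particular, if the ratio of the two sides of (\ref{main}) tends to one along a sequence of configurations, then $b_\delta\to0$ for every $\delta>0$. When $\Gamma\og>\gamma$, almost all of the fence must form nearly circular outlines of a single size. When $\Gamma\og<\gamma$, almost all of it must line nearly circular perforations of a single size.

\section{Discussion}

We have found the maximal number of receptors that a unit length of fence can sustain in the interfacial diffusion model, and have identified the geometries that approach it. The bound includes all diffusion-mediated interactions between synapses. It complements the asymptotic analysis of Ref.~\cite{Bressloff22}, which resolves these interactions in detail when the synapses are small and far apart. Since $\kappa=\infty$ is allowed, the results also apply when a PSD is treated as a condensate, for which the boundary length is naturally penalized by line tension.

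The optimal geometry changes from macular to perforated as $\Gamma\og/\gamma$ decreases through one. In the buffering approximation of Ref.~\cite{Bressloff22}, one has $\og=\gamma_{\rm syn}/W_0$, where $W_0$ increases with the density of scaffold proteins. At fixed bias, the addition of scaffold proteins therefore moves the system toward the perforated regime, which is entered at $W_0=\Gamma\gamma_{\rm syn}/\gamma$. This is a statement about efficiency. The model contains no mechanism that moves the fence, and we do not claim that observed perforations arise in this way.

Several questions remain open. We have determined the exact supremum at finite $P$ only when $\Gamma\og>\gamma$ and $P$ is a multiple of $2\pi\rho_*$. We have not assigned a cost to synaptic area, which would penalize the widely spaced perforations of section 4.5. Finally, the proof uses the fact that all synapses have the same parameters, and the estimate (\ref{nagy}) is specific to the plane.

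\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{bessel}]
Let $Z$ be a positive solution of the modified Bessel equation of order $\nu$, and set $V=-xZ'/Z$. Then $xV'=V^2-x^2-\nu^2$. Differentiating twice gives
\begin{equation}
\label{ric}
(x^2Z^2V'')'=2xZ^2(V'^2-1).
\end{equation}
First take $Z=K_\nu$ with $\nu\in\{0,1\}$, and let $u=V'-1$. At infinity, $u\sim(1-4\nu^2)/(8x^2)$. If $V'>0$ everywhere, then (\ref{ric}) implies
\[
(x^2Z^2uu')'=x^2Z^2u'^2+2xZ^2(V'+1)u^2\ge0,
\]
with strict inequality for large $x$. Since $x^2Z^2uu'\to0$ at infinity, we have $uu'<0$ for all $x>0$.

For $\nu=0$, $V=xK_1/K_0>x$, so $V'>0$. Hence $u>0$ and $V''<0$, which is the first assertion. As $V(0^+)=0$, it also follows that $K_1/K_0$ is decreasing. For $\nu=1$, the function $V=1+xK_0/K_1$ therefore has $V'>0$. Hence $u<0$ and $V''>0$.

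Next take $Z=I_1$ and $W=1-V=xI_0/I_1$. Then $W(0)=2$, $W'(0)=0$ and $xW'=x^2+2W-W^2$. At a point where $W=x+1/2$ this equation gives $W'>1$, so $W-x$ cannot descend to $1/2$. Equation (\ref{ric}) reads $(x^2I_1^2W'')'=2xI_1^2(1-W'^2)$. If there were a first point with $|W'|=1$, then $W''>0$ up to and including that point, so that $W'=1$ there. But differentiating the equation for $W$ would give $xW''=2x+1-2W<0$ at the same point. Thus $|W'|<1$ and $W''>0$ everywhere. Finally, $W'<1<W/x$ shows that $I_0/I_1=W/x$ is strictly decreasing, and its limit at infinity is one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{marginal}]
The case $s>w$ reduces to $s=w$. Use the variable $x=\beta_\inn r\in[x_0,x_1]$, where $x_0=\beta_\inn r_0$ and $x_1=\beta_\inn R$, so that $\psi''+\psi'/x=\psi$. Set $\theta=\mu/h_\inn\in(0,1]$ and
\begin{equation}
T(x)=\int_{x_0}^x(\psi'^2+\psi^2-1)\,d\xi-\theta\psi(x)^2 .
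\end{equation}
Then $M(s)-\mu G(s)^2=h_\inn T(x)/\psi(x_1)^2$ at $x=\beta_\inn(R-s)$, and we must show that $T(x)\le T(x_1)$. We have $T(x_0)<0\le T(x_1)$ and $T'(x_0)=0$. It is therefore enough to prove that $T''$ changes sign at most once, and only from negative to positive. The same is then true of $T'$, so that the maximum of $T$ is attained at an endpoint.

For $x>x_0$, let $u=\psi'/\psi$ and $v=u/x$. The equation $u'=1-u^2-v$ shows that $0<u<1$. Since $x\psi'=\int_{x_0}^x\xi\psi\,d\xi<x^2\psi/2$, we also have $0<v<1/2$. Direct differentiation gives
\begin{equation}
T''=2\psi^2(1+u^2-v)(\chi-\theta),\qquad\chi=\frac{u(2-v)}{1+u^2-v}.
\end{equation}
Using $uv'=v(u'-v)$, we find
\begin{equation}
1-\chi=\frac{(1-u)(1-u-v)}{1+u^2-v},\qquad\chi'=\frac{2u'^2-v^3}{(1+u^2-v)^2}.
\end{equation}
Suppose that $\chi\le1$ at some point. Then $v\le1-u$, so $u'\ge u(1-u)\ge uv$. If $2u^2>v$, this gives $2u'^2>v^3$. If $2u^2\le v$, then $u'\ge1-3v/2>1/4$, and again $2u'^2>1/8>v^3$. Thus $\chi'>0$ wherever $\chi\le1$. It follows that $\chi$ crosses the level $\theta$ at most once, and only upward, as required.
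\end{proof}

\end{document}
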